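# Tracking the Effective Dimension without a Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Nyström methods store a number of columns proportional to the effective dimension $d_{\rm eff}$ of the kernel matrix $K_n$. We ask how well the number $d_{\rm eff}$ itself can be tracked in less memory than these columns occupy. Let $\rho=\lambda_{\max}(K_n)/\gamma$, where $\gamma$ is the ridge parameter. The guarantee for the estimator inside INK-Estimate loses a factor of order $\rho$, and so does every bounded-degree polynomial of the kernel matrix. We show that one pass of least-mean-squares on *random labels* loses only $\mathcal O(\sqrt{1+\rho})$. It stores logarithmically many vectors and no column, and its guarantee holds at every step, for every order of the data. With $\widetilde{\mathcal O}(d_{\rm eff}^{1-2/r})$ vectors, the factor drops to $\mathcal O(1+\sqrt\rho/r)$. This trade-off is optimal: every one-pass algorithm with $n^{2-1/r}$ bits of memory loses $\Omega(\sqrt\rho/r)$ when it receives feature vectors, and $\Omega(\sqrt\rho/(r\log^{3/2}\rho))$ when it receives kernel columns.

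## 1 INTRODUCTION

The effective dimension counts the degrees of freedom of kernel ridge regression and governs the size of a good Nyström approximation [6]. One would therefore like to know it *before* committing memory to such an approximation.

Calandriello, Lazaric and Valko [4] isolated this task in the sequential setting. Their algorithm INK-Estimate needs, at each step, an estimate of the effective dimension within a factor $\beta$. They obtain $\beta=\mathcal O(1+\rho)$ from the dictionary of stored columns and ask whether the dependence on $\rho$ can be reduced. Their later algorithm SQUEAK [5] no longer needs the estimate, and its dictionary of $\widetilde{\mathcal O}(d_{\rm eff})$ samples gives a constant $\beta$ as a by-product. So do the sketches of Avron, Clarkson and Woodruff [2]. Both methods, however, build a matrix whose sides are at least $d_{\rm eff}$, which is the expense one was hoping to predict.

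Smaller sketches can estimate the first few spectral moments [11, 10, 3], and hence low-degree polynomial filters of the kind used for rank estimation [18]. This does not change the exponent of $\rho$, because degree $r$ forces $\beta\ge\rho/r^2$ (Sect. 2.2).

Existing lower bounds do not settle the question. For sums of functions of singular values in row-order streams, they concern factors close to one and give fewer than $n$ bits [12, 3]. Nearly quadratic bounds are known for Schatten norms in linear sketches and streams with deletions [22], and for rank over finite fields [17]. Bounds for sketches need not extend to algorithms that exploit the order of arrival. Price and Xun [14] showed this for principal component analysis, where Oja's iteration beats every mergeable summary on adversarial streams. Their result is the closest in spirit to our algorithm.

**Main contributions.** We determine how the best factor depends on $\rho$ when the memory is polynomially smaller than the kernel matrix. Our algorithm Noise-Probe achieves essentially $\beta=1+\sqrt{2(1+\rho)}$ with $\mathcal O(\log n)$ vectors (Thm. 1). Filtering its state gives $\beta=\mathcal O(1+\sqrt\rho/r)$ with a number of vectors *sublinear in the effective dimension* (Thm. 2). This is the square root of what a degree-$r$ polynomial of the kernel matrix can achieve.

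We then prove a lower bound for *arbitrary* one-pass algorithms (Thm. 3). It is tight up to an absolute constant for feature vectors. It is tight up to a factor $\log^{3/2}\rho$ in the model of [4], where the algorithm sees every entry of the kernel matrix. To our knowledge, neither the upper nor the lower bounds were known.

## 2 BACKGROUND

**Notation.** Eigenvalues are listed in decreasing order and padded with zeros. We write $\|\cdot\|$ for the operator norm, $\preceq$ for the positive semidefinite (PSD) order, and $\mathbb T$ for the unit circle. Constants in $\mathcal O(\cdot)$ are absolute unless indicated otherwise.

### 2.1 Sequential Estimation of the Effective Dimension

Fix a sequence of $n$ samples, and let $K_t$ be the kernel matrix of the first $t$. For a PSD matrix $K$, set
$$d(K)=\operatorname{Tr}\big(K(K+\gamma I)^{-1}\big),$$
and write $d_t=d(K_t)$. We assume $\|K_n\|\le\rho\gamma$.

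**Definition 1** ([4]). A number $\tilde d_t$ is a *$\beta$-approximation* if $d_t\le\tilde d_t\le\beta d_t$.

We consider two forms of access.

* In the *column model* of [4], step $t$ reveals the border of the kernel matrix: $\bar k_t=([K_t]_{it})_{i<t}$ and $k_t=[K_t]_{tt}$.
* In the *feature model*, step $t$ reveals $\phi_t\in\mathbb R^D$. Here $K_t=\Phi_t^{\mathsf T}\Phi_t$, where $\Phi_t=[\phi_1\cdots\phi_t]$.

The memory of an algorithm is everything it keeps between two steps.

We will use the elementary inequalities
$$\gamma\,d_t\le\operatorname{Tr}K_t\le\gamma(1+\rho)\,d_t,\qquad \min\{a,x\}\le(1+a)\frac{x}{1+x}\quad(a,x\ge0).\tag{1}$$

### 2.2 Trace and Polynomial Estimators

By (1), the single counter $\operatorname{Tr}K_t/\gamma$ is a $(1+\rho)$-approximation. Higher moments improve this only by a factor depending on the degree. Indeed, suppose that $p$ has degree $r$ and that $\operatorname{Tr}p(K)$ is a $\beta$-approximation for every $K=\lambda I$ with $\lambda\in[0,\rho\gamma]$. Then $p(0)=0$, $p'(0)\ge1/\gamma$, and $0\le p\le\beta$ on this interval. Markov's polynomial inequality gives $\beta\ge\rho/r^2$.

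We will instead estimate the trace of a different matrix, using the following standard result.

**Proposition 1** ([15], Thm. 1). Let $E$ be PSD, let $\varepsilon,\delta\in(0,1)$, and let $g_1,\dots,g_q$ be independent uniform sign vectors, with $q\ge6\varepsilon^{-2}\log(2/\delta)$. Then $q^{-1}\sum_i g_i^{\mathsf T}Eg_i\in(1\pm\varepsilon)\operatorname{Tr}E$ with probability at least $1-\delta$.

## 3 EFFECTIVE DIMENSION ESTIMATION WITH RANDOM LABELS

### 3.1 The Noise-Probe Algorithm

Noise-Probe runs $q$ copies of a normalized kernel least-mean-squares update [13], with step size about $1/z$, on labels that are pure noise. It records the Gram matrix of the functions it learns.

> **Algorithm 1: Noise-Probe**
>
> **Input:** $z>0$ and the number of probes $q$.
>
> Start with an empty matrix $U_0$ and with $Y_0=0\in\mathbb R^{q\times q}$. For $t=1,\dots,n$:
> 1. Receive $\bar k_t,k_t$, and draw $\xi_t\in\{\pm1\}^q$ uniformly.
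> 2. Set $a_t=U_{t-1}^{\mathsf T}\bar k_t$ and $u_t=(z\xi_t-a_t)/(z+k_t/2)$.
> 3. Append the row $u_t^{\mathsf T}$ to $U_{t-1}$ to obtain $U_t$.
> 4. Set $Y_t=Y_{t-1}+\frac2z\big(a_tu_t^{\mathsf T}+u_ta_t^{\mathsf T}+k_tu_tu_t^{\mathsf T}\big)$, and update $\operatorname{Tr}K_t$.

In the feature model we store $\Theta_t=\Phi_tU_t=\Theta_{t-1}+\phi_tu_t^{\mathsf T}$ in place of $U_t$, and compute $a_t=\Theta_{t-1}^{\mathsf T}\phi_t$. Apart from $Y_t$ and one counter, the state consists of $q$ vectors, of length $n$ or $D$ according to the model.

### 3.2 Analysis of Noise-Probe

**Theorem 1.** Let $\varepsilon,\delta\in(0,1)$. Run Alg. 1 with $z=\gamma\sqrt{2(1+\rho)}$ and $q\ge6\varepsilon^{-2}\log(2n/\delta)$, and set
$$\tilde d_t=\frac{z}{2\gamma(1-\varepsilon)}\cdot\frac{\operatorname{Tr}Y_t}{q}+\frac{\operatorname{Tr}K_t}{z}.$$
With probability at least $1-\delta$, for all $t\le n$,
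$$d_t\le\tilde d_t\le\frac{1+\varepsilon}{1-\varepsilon}\Big(1+\sqrt{2(1+\rho)}\Big)\,d_t.$$

**Discussion.** Only the diagonal of $Y_t$ is needed, so a step takes $\mathcal O(tq)$ or $\mathcal O(Dq)$ time, however large the effective dimension is. The inequality $d_t\le\tilde d_t$ is valid for every choice of $z$. If $\rho$ is unknown, one can therefore run a geometric grid of values of $z$ and report the smallest estimate.

The proofs for this section are in App. A. They rest on the triangular matrix that bordering reveals row by row. Let $L_t$ be the lower triangular matrix with $L_t+L_t^{\mathsf T}=K_t$, and define
$$R_t=z(zI+L_t)^{-1},\qquad E_t=\frac2z\,R_t^{\mathsf T}K_tR_t.$$
Let $\Xi_t$ have rows $\xi_1^{\mathsf T},\dots,\xi_t^{\mathsf T}$. Line 2 is forward substitution in $(zI+L_t)U_t=z\Xi_t$, so
$$U_t=R_t\Xi_t,\qquad Y_t=\frac2zU_t^{\mathsf T}K_tU_t=\Xi_t^{\mathsf T}E_t\Xi_t.\tag{2}$$
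The matrix $E_t$ depends on the order of the samples, but its spectrum is controlled for every order.

**Lemma 1.** Drop the index $t$, and let $s=\lfloor2\operatorname{Tr}K/z\rfloor$. Then $\|R\|\le1$, $\operatorname{Tr}(I-RR^{\mathsf T})\le\operatorname{Tr}K/z$, and for all $i$,
$$\frac{\lambda_{i+s}(K)}{z}\le\lambda_i(E)\le\min\Big\{1,\frac{2\lambda_i(K)}{z}\Big\}.$$

Thus one pass clips the large eigenvalues, which a polynomial cannot do. It may also suppress $s$ directions, and the second term of $\tilde d_t$ pays for those.

### 3.3 Trading Memory for Accuracy

The off-diagonal entries of $Y_t$ give access to the moments of $E_t$. We use the increasing-cycle estimator of [11, 10],
$$\hat m_j=\binom qj^{-1}\sum_{i_1<\dots<i_j}[Y_t]_{i_1i_2}[Y_t]_{i_2i_3}\cdots[Y_t]_{i_ji_1}.$$
Define the polynomial $p(x)=\sum_{j=1}^rp_jx^j$ by
$$p(\sin^2\theta)=1-\Big(\frac{\sin((r+1)\theta)}{(r+1)\sin\theta}\Big)^2.$$

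**Theorem 2.** For every integer $r\ge2$ there is a constant $q_0(r)$ with the following property. Let $\bar d\ge\max\{1,d_n\}$ and $a=\max\{1,\sqrt{1+\rho}/r\}$. Run $\mathcal O(\log(n/\delta))$ independent copies of Alg. 1 with
$$z=2r^2a\gamma,\qquad q=\big\lceil q_0(r)\,\bar d^{\,1-2/r}\big\rceil.$$
Let $\hat P_t$ be the median of $\sum_jp_j\hat m_j$ over the copies, and set $\tilde d_t=96a\hat P_t+2\operatorname{Tr}K_t/z$. With probability at least $1-\delta$, for all $t\le n$,
$$d_t\le\tilde d_t\le289\,a\,d_t.$$

**Discussion.** The memory is $\mathcal O_r(n\bar d^{\,1-2/r}\log(n/\delta))$ numbers, with $D$ replacing the leading $n$ in the feature model. As in [4], the budget is set from an upper bound $\bar d$. The choice $\bar d=n$ (respectively $\bar d=D$) is always valid, and we never need a larger one.

## 4 LOWER BOUNDS FOR SEQUENTIAL ESTIMATION

We now allow arbitrary measurable updates and free access to random bits, and we require an answer only at the last step.

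**Theorem 3.** There is an absolute constant $c>0$ such that the following holds for every integer $r\ge1$, every $\rho\ge2$, and all $n\ge n_0(r,\rho)$. Suppose that a one-pass algorithm with $n^{2-1/r}$ bits of memory outputs a $\beta$-approximation of $d_n$ with probability at least $2/3$ whenever $\|K_n\|\le\rho\gamma$. Then

(a) $\beta\ge c\sqrt\rho/r$ in the feature model with $D=n$;

(b) $\beta\ge c\sqrt\rho/(r\log^{3/2}\rho)$ in the column model.

**Corollary 1.** Fix $r\ge2$ and $\rho\ge2$. Let $\gamma=1$, and let the input entries be integer multiples of $n^{-4}$. For all large $n$, the best factor achievable with $n^{2-1/r}$ bits in the feature model with $D=n$ is
$$\Theta\big(1+\sqrt\rho/r\big).$$
In the column model it is the same up to a factor $\mathcal O(\log^{3/2}\rho)$.

**Discussion.** Equivalently, for $\beta$ between a large constant and a small multiple of $\sqrt\rho$, the memory needed in the feature model is $n^{2-\Theta(\beta/\sqrt\rho)}$. In both models, a factor independent of $\rho$ requires $n^{2-o(1)}$ bits. The hard instances have $d_n=\Theta_{r,\rho}(n)$. On such instances, estimating the size of a dictionary to a constant factor takes nearly as much memory as storing it.

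The rest of this section describes the hard instances. Rescaling the data rescales $\gamma$, so we may choose $\gamma$ freely.

### 4.1 Chains

We divide the stream among $T$ players. Each holds a matrix with a fixed spectrum, so that only the relative positions of these matrices carry information. From now on, $t$ indexes the players.

**Definition 2.** A *chain of degree $h$* consists of constant $\ell\times\ell$ PSD matrices $H_1,\dots,H_T$ and $\ell\times\ell$ complex matrices $C_2(\omega),\dots,C_T(\omega)$ of norm at most one, for $\omega\in\mathbb T^m$. Each $C_t$ is a Laurent polynomial with exponents in $[-h,h]$ in each variable, and each variable occurs in only one $C_t$.

Let $\iota_t:\mathbb C^\ell\to\mathbb C^{T\ell}$ be the inclusion of the $t$-th block. Choose square matrices $Q_t$ with $Q_t^*Q_t=I-C_t^*C_t$, and set
$$X_1=\iota_1,\qquad X_t=X_{t-1}C_t+\iota_tQ_t,\qquad G_t=X_tH_tX_t^*.$$

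The $X_t$ are isometries, and $X_s^*X_t=C_{s+1}\cdots C_t$ for $s<t$. Hence the choice of the $Q_t$ changes the tuple $\mathcal G(\omega)=(G_1,\dots,G_T)$ only by a simultaneous unitary conjugation.

**Lemma 2.** Consider a chain of degree $h\ge1$, and let $\kappa=60rh$. Define $K(\omega)$ as follows.

* In the feature model, $K(\omega)=\sum_tG_t$.
* In the column model, $K(\omega)$ is the block matrix with $(s,t)$ block $\hat G_{\max\{s,t\}}$, where $\hat G_t=G_t+\eta_tI$ for some constants $\eta_t$.

Assume that $0\preceq K(\omega)\preceq\frac12\rho\gamma I$ for all $\omega$. Let $\mu_0,\mu_1$ be probability measures on $\mathbb T$ whose Fourier coefficients agree up to order $\kappa$, and let $\mathbb E_b$ denote expectation over $\omega\sim\mu_b^{\otimes m}$. If an algorithm as in Thm. 3 exists for infinitely many $n$, then
$$\mathbb E_1\,d(K(\omega))\le\beta\;\mathbb E_0\,d(K(\omega)).$$

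The proof is in App. B. It shows that a short message cannot reveal whether a long product of orthogonal matrices equals $I$ or $-I$, and then uses this repeatedly to move from $\mu_0$ to $\mu_1$. The product problem is a continuous version of the interleaved products of Gowers and Viola [9]; see [1] for a unitary version of length four. Hiding a sign along a cycle goes back to Verbin and Yu [19].

The two measures come from the usual duality between moment matching and polynomial approximation (see, e.g., [21]). Put $y(\omega)=|1-\omega|^2/4$.

**Lemma 3.** Let $0<\varepsilon\le1$ and $y_0=\sin^2(\sqrt\varepsilon/\kappa)$, so that $\varepsilon/(2\kappa^2)\le y_0\le\varepsilon/\kappa^2$. There are measures $\mu_0,\mu_1$ as in Lem. 2 with $\mu_0(y=0)\ge1-\varepsilon$ and $\mu_1(y=y_0)\ge1-\varepsilon$.

### 4.2 The Feature Model

The hard instance is a walk of unit vectors. Most of its steps have length zero under $\mu_0$ and small positive length under $\mu_1$.

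*Proof of Thm. 3(a).* Take $T\ge2$, $\ell=h=1$, $H_t=1$ and $C_t=(1+\omega_t)/2$. Then $|Q_t|^2=y(\omega_t)$ and $\kappa=60r$. Apply Lem. 3 with $\varepsilon=1/T$, and set $\gamma=y_0/4$.

With $X=[X_1\cdots X_T]$, we have $K=XX^*$ and $\|K\|\le T$. The rank of $K$ is at most $1+\#\{t:\omega_t\ne1\}$, so $\mathbb E_0d\le2$.

The recursion reads $X\nabla=\operatorname{Diag}(1,Q_2,\dots,Q_T)$ for a bidiagonal matrix $\nabla$ with $\|\nabla\|\le2$. Therefore
$$K\succeq\tfrac14\operatorname{Diag}\big(1,y(\omega_2),\dots,y(\omega_T)\big),\qquad \mathbb E_1d\ge\tfrac12(T-1)(1-1/T)\ge T/8.$$
Since $2T/\gamma\le16T^2\kappa^2$, Lem. 2 applies with $T=\lfloor\sqrt\rho/(240r)\rfloor$ and gives $\beta\ge T/16$. If this $T$ is smaller than 2, the claim follows from $\beta\ge1$. ∎

### 4.3 The Column Model

The same instance fails in the column model, because the kernel columns reveal the angles of the walk. With the block matrix $[\hat G_{\max\{s,t\}}]$, player $t$ can instead produce all of its columns from $G_t$ alone. The difficulty is now positivity: the differences $\hat G_{t-1}-\hat G_t$ must be PSD and of widely varying rank, although both spectra are fixed. The next lemma provides such differences.

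**Lemma 4.** There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $\ell\ge2$, $\Lambda=\operatorname{Diag}(1,\dots,\ell)$ and $\sigma=c_0/\log\ell$. There is a matrix function $\Psi(x)$ of $x=(x_0,\dots,x_\ell)$, holomorphic and of norm at most 2 on $\{x\in\mathbb C^{\ell+1}:\|x\|_1<3\sigma\}$. Whenever $x\ge0$ and $\sum_ix_i=\sigma$, the matrix $\Psi(x)$ is unitary and
$$\Lambda+\sigma I-\Psi(x)\Lambda\Psi(x)^*=\sum_{i=0}^\ell x_iw_iw_i^*,$$
for vectors $w_i=w_i(x)$ such that $\sum_{i=1}^\ell w_iw_i^*$ has at least $3\ell/4$ eigenvalues of size at least $\ell/4$.

In App. C we prove Lems. 3 and 4, and we derive Thm. 3(b) by truncating the Taylor series of $\Psi$.

## 5 CONCLUSION

With memory polynomially smaller than the kernel matrix, the effective dimension can be tracked within a factor of order $\sqrt\rho$, and the exponent $1/2$ is optimal in both access models. Logarithmically many vectors already attain this exponent. Raising the memory to $n^{2-1/r}$ gains a further factor of order $r$.

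Our analysis leaves a gap of $\log^{3/2}\rho$ in the column model. The lower bounds are also asymptotic: $r$ and $\rho$ are fixed, and we give no useful estimate of $n_0(r,\rho)$. Finally, the guarantees for Noise-Probe assume that the stream does not depend on the random labels.

## A Proofs for Section 3

*Proof of Lemma 1.* We start from the identities
$$(zI\pm L)^{\mathsf T}(zI\pm L)=z^2I\pm zK+L^{\mathsf T}L,$$
familiar from the convergence theory of Gauss–Seidel iterations. They show that $(zI+L)^{\mathsf T}(zI+L)$ dominates both $z^2I$ and $2zK$. Hence $\|R\|\le1$ and $E\preceq I$.

The matrix $R$ is triangular, with $R_{ii}=(1+K_{ii}/2z)^{-1}$. Therefore
$$\operatorname{Tr}(I-RR^{\mathsf T})\le\sum_i(1-R_{ii}^2)\le\sum_iK_{ii}/z.$$
This is an elementary relative of Matsaev's weak-type estimate for triangular truncation [7].

The matrix $E$ has the same eigenvalues as $\frac2zK^{1/2}RR^{\mathsf T}K^{1/2}\preceq\frac2zK$, which completes the upper bound on $\lambda_i(E)$.

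For the lower bound, let $\Pi$ project onto the eigenvectors of $RR^{\mathsf T}$ with eigenvalue below $1/2$. The trace bound gives $\operatorname{rank}\Pi\le s$. Moreover,
$$\tfrac2zK^{1/2}RR^{\mathsf T}K^{1/2}\succeq\tfrac1z\big(K-K^{1/2}\Pi K^{1/2}\big),$$
so Weyl's inequality gives $\lambda_i(E)\ge\lambda_{i+s}(K)/z$. ∎

*Proof of Theorem 1.* Fix $t$, and let $P=K(K+\gamma I)^{-1}$. Since $P\preceq K/\gamma$ and $P\preceq I$, Lem. 1 gives
$$d=\operatorname{Tr}(PRR^{\mathsf T})+\operatorname{Tr}\big(P(I-RR^{\mathsf T})\big)\le\frac z{2\gamma}\operatorname{Tr}E+\frac{\operatorname{Tr}K}z.$$
By Lem. 1 and (1), the right side is at most
$$\sum_i\min\Big\{\frac z{2\gamma},\frac{\lambda_i(K)}\gamma\Big\}+\frac{\operatorname{Tr}K}z\le\Big(1+\frac z{2\gamma}+\frac{\gamma(1+\rho)}z\Big)d=\Big(1+\sqrt{2(1+\rho)}\Big)d.$$
Finally, (2), Prop. 1 and a union bound give $\operatorname{Tr}Y_t/q\in(1\pm\varepsilon)\operatorname{Tr}E_t$ for all $t$, with probability at least $1-\delta$. ∎

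*Proof of Theorem 2.*

**The filter.** We claim that, on $[0,1]$,
$$\tfrac1{24}\min\{1,r^2x\}\le p(x)\le\min\{1,r^2x\}.\tag{3}$$
Put $m=r+1$ and $x=\sin^2\theta$, with $\theta\in[0,\pi/2]$. Expanding the Fejér kernel gives
$$p(x)=\frac2{m^2}\sum_{i,j=1}^m\sin^2((i-j)\theta),\qquad\text{while}\qquad\frac2{m^2}\sum_{i,j=1}^m(i-j)^2=\frac{m^2-1}3\in\Big[\frac{r^2}3,r^2\Big].$$
The upper bound follows from $p\le1$ and $|\sin j\theta|\le|j|\sin\theta$. If $m^2x\ge2$, the definition gives $p\ge1/2$. Otherwise $|i-j|\theta\le\pi/\sqrt2$, and the lower bound follows from $\sin^2u\ge u^2/8$ for $|u|\le\pi/\sqrt2$.

**Approximation accuracy.** Let $P_t=\operatorname{Tr}p(E_t)$. By (3), Lem. 1 and (1),
$$\frac{d_t-s}{48a}\le\frac1{24}\sum_{i>s}\min\Big\{1,\frac{\lambda_i(K_t)}{2a\gamma}\Big\}\le P_t\le\sum_i\min\Big\{1,\frac{\lambda_i(K_t)}{a\gamma}\Big\}\le\frac{1+a}a\,d_t.$$
Also $s\le2\operatorname{Tr}K_t/z\le a\,d_t$. Thus, if $|\hat P_t-P_t|\le P_t/2$, then
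$$d_t\le\tilde d_t\le\big(144(1+a)+a\big)d_t\le289a\,d_t.$$

**Variance.** Let $\tau=\operatorname{Tr}E^2$, and let $g_i$ be the columns of $\Xi$. Each term of $\hat m_j$ has mean $\operatorname{Tr}E^j$. Condition on $b\ge1$ of its probes, relabelled $g_1,\dots,g_b$. The conditional mean has the form $\prod_{i=1}^bg_i^{\mathsf T}E^{e_i}g_{i+1}$, where $e_i\ge1$ and $g_{b+1}=g_1$.

For $b=1$, this quadratic form has variance at most $2\tau$. For $b\ge2$, each factor has degree two in independent signs and $L^2$ norm at most $\sqrt\tau$. By Bonami's inequality, its $L^{2b}$ norm is at most $2b\sqrt\tau$. Hölder's inequality then bounds the second moment of the product by $(2b)^{2b}\tau^b$.

The covariance of two terms equals the covariance of their conditional means given the shared probes. At most a fraction $(j^2/q)^b$ of the pairs of terms share $b$ probes. Hence
$$\operatorname{Var}\Big(\sum_jp_j\hat m_j\Big)=\mathcal O_r\Big(\sum_{b=1}^r(\tau/q)^b\Big).$$
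We have $\tau\le\min\{\operatorname{Tr}E,(\operatorname{Tr}E)^2\}$. Lem. 1 and (1) give $\operatorname{Tr}E\le2\bar d$, and (3) gives $\operatorname{Tr}E\le24P_t$. The variance is therefore at most
$$P_t^2\cdot\mathcal O_r\Big(q^{-1}+\sum_{b=2}^r\bar d^{\,b-2}q^{-b}\Big).$$
Since $(b-2)/b\le1-2/r$, this is at most $P_t^2/16$ once $q_0(r)\ge r$ is large enough. Each copy then succeeds with probability at least $3/4$. Taking the median and a union bound over $t$ completes the proof. ∎

## B Proof of Lemma 2

Throughout this appendix, $N\to\infty$ through even integers and all other parameters are fixed. Implied constants may depend on these parameters. A message is *short* if it has $\mathcal O(N^{2-1/r})$ bits.

**Lemma 5.** There are distributions $\mathcal P_+$ and $\mathcal P_-$ on tuples $(O_1,\dots,O_{30r})$ of $N\times N$ orthogonal matrices, and a fixed assignment of the positions to Alice and Bob, with two properties.

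* Under $\mathcal P_\pm$, we have $O_{30r}\cdots O_1=\pm I$.
* For any short message $M$ computed from Alice's matrices, the two laws of ($M$, Bob's matrices) are at total variation distance $o(1)$.

*Proof.* Let $w=7r$ and $\vartheta=3/w$. Give Alice $A=(A_1,\dots,A_w)$ and Bob $B=(B_1,\dots,B_w)$, all independent and Haar distributed in $\mathrm O(N)$. Set $P=A_wB_w\cdots A_1B_1$.

Let $M=M(A)$ take at most $2^{u^2}$ values, where $u\ge2$ is an integer with $u=\mathcal O(N^{1-1/(2r)})$. Since $\vartheta<1/(2r)$, for large $N$ we have
$$1+9u\le(N/2-1)^{1-\vartheta}.\tag{4}$$

**One column.** We first bound a mutual information:
$$I(Pe_1;M\mid B)\le(N-3)^{-2}.\tag{5}$$
Let $\pi_j$ be the irreducible representation of $\mathrm O(N)$ on spherical harmonics of degree $j$. Denote its character by $\chi_j$ and its dimension by $n_j$, and recall that
$$n_j\ge\binom{N+j-2}j=\prod_{i=1}^j\Big(1+\frac{N-2}i\Big).$$
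Let $Z_j(v)$ list the values at $v$ of an orthonormal basis of these harmonics. Then $\|Z_j(v)\|^2=n_j$ and $Z_j(gv)=\pi_j(g)Z_j(v)$.

Let $A'$ be a conditionally independent copy of $A$ given $M$, independent of $B$. Form $P'$ from $A'$ and $B$, and put $g_i=A_i^{\mathsf T}A_i'$. Given $B$, the vector $Pe_1$ is uniform on the sphere. Bounding relative entropy by $\chi^2$-divergence and applying Parseval's identity gives
$$I(Pe_1;M\mid B)\le\sum_{j\ge1}\mathbb E\big\langle Z_j(Pe_1),Z_j(P'e_1)\big\rangle=\sum_{j\ge1}n_j^{1-w}\,\mathbb E\prod_{i=1}^w\chi_j(g_i).$$
For the equality, average over $B_w,\dots,B_1$ in turn, using Schur's lemma in the form $\mathbb E_{B_i}\pi_j(B_i^{\mathsf T}gB_i)=(\chi_j(g)/n_j)I$.

With respect to Haar measure, $g=(g_1,\dots,g_w)$ has density
$$\sum_m\frac{\mathbb P\big(M(A)=M(Ag)=m\big)}{\mathbb P(M=m)}\le2^{u^2}.$$
By Jensen's inequality, $\mathbb E\prod_i|\chi_j(g_i)|\le2^{u^2/p}\|\chi_j\|_p^w$ for every $p\ge1$, with the norm taken under Haar measure. The expectation is thus at most $b_j^w$, where $b_j=\inf_p2^{u^2/p}\|\chi_j\|_p$.

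For even $p$, the number $\|\chi_j\|_p^p$ is the dimension of the space of invariants of $\pi_j^{\otimes p}$. These are invariant polynomials in $p$ vectors, homogeneous of degree $pj$. By the first fundamental theorem for $\mathrm O(N)$ [20], every invariant polynomial is a polynomial in the $p(p+1)/2$ inner products. Counting monomials gives
$$\|\chi_j\|_p^p\le\binom{p(p+1)/2+pj/2}{pj/2}.$$
We apply $\binom{x+y}y\le(e(1+x/y))^y$, and its symmetric version, in two cases.

* If $j\le u$, take an even $p\in[u^2/j,\,u^2/j+2]$. This gives $b_j\le2^j(5eu^2/j^2)^{j/2}\le(9u/j)^j$.
* If $j>u$, take an even $p\in\{u,u+1\}$, so that $p+1\le2u$. This gives $b_j\le(2e(1+j/2u))^u\le(9j/u)^u$.

In both cases $b_j\le\prod_{i\le j}(1+9u/i)$. For the second case, write $(9j/u)^u=9^u\prod_{u<i\le j}(i/(i-1))^u$ and use $(i/(i-1))^u\le e^{u/(i-1)}\le1+4u/i$.

By (4) and the concavity of $x\mapsto(1+(N-2)x)^{1-\vartheta}$ on $[0,1]$,
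$$1+9u/i\le\big(1+(N-2)/i\big)^{1-\vartheta}\qquad\text{for all }i\ge1.$$
Hence $b_j\le n_j^{1-\vartheta}$, and the mutual information is at most $\sum_{j\ge1}n_j^{-2}$. Since $\sum_{j\ge1}\binom{N+j-2}j^{-1}=1/(N-3)$, this proves (5).

**Half of the columns.** Let $v_i=Pe_i$. Let $\mathcal F_i$ record the images of $e_1,\dots,e_{i-1}$ under all the partial products $B_1,\ A_1B_1,\ \dots,\ P$.

Given $\mathcal F_i$, the restrictions of the $2w$ factors to the corresponding orthogonal complements are independent Haar isometries in dimension $N-i+1$. The message is a function of Alice's restrictions. Given also $B$, the vector $v_i$ is uniform on the sphere orthogonal to $v_1,\dots,v_{i-1}$. For $i\le N/2$, condition (4) lets us apply (5) in the smaller dimension, so
$$I(v_i;M\mid B,v_{<i})\le I(v_i;M,\mathcal F_i\mid B,v_{<i})=I(v_i;M\mid B,\mathcal F_i)\le(N/2-3)^{-2}.$$
Since $P$ is independent of $B$, the chain rule gives $I(v_1,\dots,v_{N/2};M,B)=\mathcal O(1/N)$.

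**The sign.** Let $J=\operatorname{Diag}(-I_{N/2},I_{N/2})$ and
$$Z=PJP^{\mathsf T}=I-2\sum_{i\le N/2}v_iv_i^{\mathsf T}.$$
By Pinsker's inequality, the joint law of $Z$ and $(M,B)$ is within $o(1)$ of the product of their laws. Moreover, $Z$ and $-Z$ have the same law. Hence $(M,B,Z)$ and $(M,B,-Z)$ are at distance $o(1)$.

Under $\mathcal P_\pm$, give Bob also $J$ and $\pm Z$. The product $(\pm Z)PJP^{\mathsf T}=\pm I$ has $4w+2\le30r$ factors, each known to one player. Pad it with identities. ∎

The bound is uniform over message functions, so it also holds with public randomness.

**Indistinguishable tuples.** The *lift* of a tuple $\mathcal G=(G_1,\dots,G_T)$ of Hermitian matrices is $(U(G_t\otimes I_N)U^*)_t$, where $U$ is a single Haar unitary. In a *protocol*, player $t$ sees the $t$-th matrix, public randomness and a short message from player $t-1$. The last player accepts or rejects.

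Write $\mathcal G\sim\mathcal G'$ if, for every sequence of protocols, the acceptance probabilities on the two lifts differ by $o(1)$. This is an equivalence relation, and it holds between unitarily conjugate tuples. It is preserved by adding a common direct summand, because the players can append that summand and conjugate by a public Haar unitary.

An *exchange* in a multiset of points of $\mathbb T$ replaces the $j$ solutions of $\omega^j=\zeta$ by those of $\omega^j=-\zeta$, for some $j\ge\kappa$ and $\zeta\in\mathbb T$.

**Lemma 6.** In a chain of degree $h$, fix all variables but one, denoted $\omega$. For $j\ge\kappa$ and $\zeta\in\mathbb T$,
$$\bigoplus_{\omega^j=\zeta}\mathcal G(\omega)\ \sim\bigoplus_{\omega^j=-\zeta}\mathcal G(\omega).$$

*Proof.* Suppose that $\omega$ occurs in $C_t$. The matrix Fejér–Riesz theorem [16] states that a Laurent polynomial of degree $2h$ that is PSD on $\mathbb T$ equals $Q^*Q$ for a square matrix polynomial $Q$ of degree at most $2h$. After multiplying by $\omega^{-h}$, we may thus take $Q_t(\omega)$ with exponents in $[-h,h]$. Then
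$$F(\omega)=[\,X_t(\omega)\ \ \iota_{t+1}\ \cdots\ \iota_T\,]=\sum_{|i|\le h}F_i\omega^i$$
is an isometry for every $\omega\in\mathbb T$. For $s<t$, the matrix $G_s$ is constant. For $s\ge t$, we have $G_s=F(\omega)G_s'F(\omega)^*$ with $G_s'$ constant.

Take an instance of Lem. 5 and a number $\alpha$ with $\alpha^j=\zeta$. Define a unitary $W$ on $\mathbb C^{\mathbb Z/j}\otimes\mathbb C^N$ by
$$W(e_b\otimes v)=\alpha\,e_{b+1}\otimes W_bv,$$
where $W_{2hi}=O_i$ for $1\le i\le30r$, and all other $W_b$ equal $I$. The product of the $W_b$ around the cycle is $\pm I$. The eigenvalues of $W$ are therefore the solutions of $\omega^j=\pm\zeta$, each with multiplicity $N$. With $F(W)=\sum_iF_i\otimes W^i$, the tuple
$$(G_s\otimes I)_{s<t},\qquad\big(F(W)(G_s'\otimes I)F(W)^*\big)_{s\ge t}\tag{6}$$
is unitarily conjugate to $\bigoplus_{\omega^j=\pm\zeta}\mathcal G(\omega)\otimes I_N$.

It remains to split (6) between Alice and Bob. Let $W^{\rm A}$, $W^{\rm B}$ and $W^\circ$ be obtained from $W$ by replacing, respectively, Bob's factors, Alice's factors and all factors by $I$.

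The rows of $F(W)$ at site $b\in\mathbb Z/j$ depend only on $W_{b-h},\dots,W_{b+h-1}$, and hence on at most one $O_i$. Let $\mathcal R$ be the set of rows whose window contains one of Alice's factors. The isometries $F(W^\circ)$ and $F(W^{\rm A})$ agree outside $\mathcal R$, so their restrictions to $\mathcal R$ have the same Gram matrix. Consequently, there is a unitary $\Gamma$, acting only on $\mathcal R$ and computable by Alice, such that $\Gamma F(W^\circ)=F(W^{\rm A})$.

On $\mathcal R$ we have $F(W^{\rm B})=F(W^\circ)$ and $F(W)=F(W^{\rm A})$. Outside $\mathcal R$ we have $F(W)=F(W^{\rm B})$. Hence $\Gamma F(W^{\rm B})=F(W)$, and conjugating (6) by $\Gamma^*$ gives
$$\big(\Gamma^*(G_s\otimes I)\Gamma\big)_{s<t},\qquad\big(F(W^{\rm B})(G_s'\otimes I)F(W^{\rm B})^*\big)_{s\ge t}.$$
Alice knows the first group and Bob the second. After conjugation by a public Haar unitary, they hold exactly the required lift. They can simulate any protocol on it with one short message, so Lem. 5 applies. ∎

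**Lemma 7.** There are finite multisets $\Omega_0,\Omega_1\subset\mathbb T$, connected by finitely many exchanges, whose empirical measures are arbitrarily close to $\mu_0,\mu_1$ in the weak topology.

*Proof.* Convolve both measures with a Fejér kernel, and mix in a little of the uniform measure. We may then assume that their densities $f_0,f_1$ are strictly positive trigonometric polynomials, with
$$f_1-f_0=\sum_{j=\kappa}^{j_{\max}}a_j\cos(j\theta+\varphi_j).$$
Restrict these functions to a group of roots of unity whose order is a large multiple of $2\cdot j_{\max}!$. The $j$-th term is an odd function of $\omega^j$. It is therefore a nonnegative combination of the exchange vectors $\mathbb 1[\omega^j=-\zeta]-\mathbb 1[\omega^j=\zeta]$. Write $f_1-f_0=\sum_ib_i\Delta_i$, with exchange vectors $\Delta_i$ and $b_i\ge0$.

For a large integer $k$, start from the multiplicities $\lceil k^2f_0\rceil$. Perform $k$ rounds, each of which applies every exchange $\Delta_i$ exactly $\lfloor kb_i\rfloor$ times. The multiplicities divided by $k^2$ stay within $\mathcal O(1/k)$ of the segment from $f_0$ to $f_1$. They thus remain positive, so every exchange is legal, and they end within $\mathcal O(1/k)$ of $f_1$. ∎

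*Proof of Lemma 2.* Suppose that $\mathbb E_1d>\beta\,\mathbb E_0d$. The function $d(K(\omega))$ is continuous, as one sees by taking $Q_t=(I-C_t^*C_t)^{1/2}$. Lem. 7 therefore provides multisets of equal size such that
$$\sum_{\omega\in\Omega_1^m}d(K(\omega))>\beta\sum_{\omega\in\Omega_0^m}d(K(\omega)).\tag{7}$$
Let $\mathcal G_b=\bigoplus_{\omega\in\Omega_b^m}\mathcal G(\omega)$. Perform the exchanges in the first coordinate, once for each value of the other coordinates, then in the second coordinate, and so on. The number of steps does not depend on $N$, so Lem. 6 gives $\mathcal G_0\sim\mathcal G_1$.

The players now turn the lift of $\mathcal G_b$ into a stream. They first replace each complex entry by its real $2\times2$ representation, which doubles all eigenvalue multiplicities.

* In the feature model, each player streams the columns of the square root of its matrix. The kernel matrix then has the same nonzero eigenvalues as the sum of the players' matrices.
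* In the column model, player $t$ adds $\eta_tI$ to its matrix. The result equals every block $(s,t)$ with $s\le t$, so the player can stream all columns of block $t$.

In both cases the stream has effective dimension exactly $2N\sum_{\omega\in\Omega_b^m}d(K(\omega))$, and its length is a fixed multiple of $N$. Given $n$, take the largest admissible $N$ and pad with zeros. The state of the algorithm is then a short message. By (7), thresholding its output distinguishes the two lifts with advantage at least $1/3$ for infinitely many $N$. This contradicts $\mathcal G_0\sim\mathcal G_1$. ∎

## C Remaining proofs for Section 4

*Proof of Lemma 3.* Let $\theta_0=2\sqrt\varepsilon/\kappa$. For real trigonometric polynomials $f$ of degree at most $\kappa$, Bernstein's inequality gives
$$\Big|f(0)-\tfrac12\big(f(\theta_0)+f(-\theta_0)\big)\Big|\le\tfrac12\theta_0^2\|f''\|_\infty\le2\varepsilon\|f\|_\infty.$$
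By the Hahn–Banach theorem, this functional is represented by a signed measure $\nu_+-\nu_-$ of total variation at most $2\varepsilon$. It vanishes on constants, so $\nu_+$ and $\nu_-$ have the same mass, which is at most $\varepsilon$. Normalizing $\delta_0+\nu_-$ and $\frac12(\delta_{\theta_0}+\delta_{-\theta_0})+\nu_+$ gives $\mu_0$ and $\mu_1$. ∎

*Proof of Lemma 4.* We use the classical eigenvector formulas for a rank-one update [8]. For a small scalar $x$ and $1\le a,b\le\ell$, define
$$v_a(x)=\prod_{b\ne a}\Big(1+\frac x{a-b}\Big)^{1/2},\qquad V(x)_{ab}=\frac{x\,v_a(x)\,v_b(-x)}{a-b+x},$$
where the diagonal entries are $v_a(x)v_a(-x)$. Both functions are holomorphic for $|x|<3\sigma$ if $c_0$ is small. In this disc, $|v_a(x)-1|=\mathcal O(|x|\log\ell)$. Bounding absolute row and column sums also gives $\|V(x)-I\|=\mathcal O(|x|\log\ell)$.

For real $x>0$, comparing residues shows that
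$$f(\lambda):=\prod_a\frac{\lambda-a}{\lambda-a-x}=1+x\sum_a\frac{v_a(x)^2}{\lambda-a-x}.$$
Fix $b$, and let $o=(v_a(x)/(a-b+x))_a$. The equation $f(b)=0$ says that $x\,v(x)^{\mathsf T}o=1$. Thus $o$ is an eigenvector of $\Lambda+xI-x\,v(x)v(x)^{\mathsf T}$ with eigenvalue $b$. Computing $f'(b)$ from both expressions gives $\|o\|^2=(x\,v_b(-x))^{-2}$. Hence $V(x)$ is orthogonal, and
$$\Lambda+xI-V(x)\Lambda V(x)^{\mathsf T}=x\,v(x)v(x)^{\mathsf T}.\tag{8}$$
Both statements also hold at $x=0$.

Let $\Sigma=\operatorname{Diag}(e^{2\pi\sqrt{-1}\,a/\ell})_a$, which commutes with $\Lambda$. For $0\le i\le\ell$, define
$$\Psi_{-1}=I,\qquad\Psi_i=\Psi_{i-1}\Sigma^iV(x_i)\Sigma^{-i},\qquad w_i=\Psi_{i-1}\Sigma^iv(x_i),$$
and set $\Psi=\Psi_\ell$. For nonnegative $x$, equation (8) gives
$$\Psi_{i-1}\Lambda\Psi_{i-1}^*+x_iI-\Psi_i\Lambda\Psi_i^*=x_iw_iw_i^*.$$
Summing over $i$ proves the identity in the lemma.

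For complex $x$ with $\|x\|_1<3\sigma$, we have $\|\Psi_i-I\|\le e^{\mathcal O(\|x\|_1\log\ell)}-1=\mathcal O(c_0)$. For small $c_0$, it follows that $\|\Psi\|\le2$ and $\|w_i-\Sigma^i\mathbf 1\|\le\sqrt\ell/4$, where $\mathbf 1$ is the all-ones vector.

The vectors $\Sigma^i\mathbf 1$, $1\le i\le\ell$, are orthogonal and have norm $\sqrt\ell$. The matrix of errors $w_i-\Sigma^i\mathbf 1$ has squared Frobenius norm at most $\ell^2/16$, so at most $\ell/4$ of its singular values exceed $\sqrt\ell/2$. Hence at least $3\ell/4$ singular values of $[w_1\cdots w_\ell]$ are at least $\sqrt\ell/2$. ∎

*Proof of Theorem 3(b).*

**The chain.** Let $T=\ell\ge2$ and $H_t=\Lambda+(\ell-t)\sigma I$, so that $\|H_t\|\le2\ell$. Each step $t\ge2$ has its own variables $\omega_{t,1},\dots,\omega_{t,\ell}$. With $y_i=y(\omega_{t,i})$, put
$$x_i=\sigma y_i\prod_{1\le i'<i}(1-y_{i'})\quad(1\le i\le\ell),\qquad x_0=\sigma\prod_{i=1}^\ell(1-y_i).$$
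These numbers are nonnegative and sum to $\sigma$. Each is a Laurent polynomial of degree at most one in each variable.

Truncate the Taylor series of $\Psi(x)$ at total degree $h$. Cauchy's estimate for $\lambda\mapsto\Psi(\lambda x)$ on $|\lambda|\le2$ bounds the error by $2^{1-h}$. Let $C_t$ be this truncation divided by $1+2^{1-h}$. Then $\|C_t\|\le1$ and $\|C_t-\Psi(x)\|\le2^{2-h}$, and we have a chain of degree $h$.

**Positivity.** Since $X_{t-1}^*X_t=C_t$,
$$\|X_t-X_{t-1}\Psi\|^2=\|2I-\Psi^*C_t-C_t^*\Psi\|\le2^{3-h}.$$
Thus $G_t$ is within $\eta:=12\ell\,2^{-h/2}$ of $X_{t-1}\Psi H_t\Psi^*X_{t-1}^*$ in norm. Set
$$\eta_t=(\ell-t)\eta,\qquad S_t=X_{t-1}\Big(\sum_{i=0}^\ell x_iw_iw_i^*\Big)X_{t-1}^*.$$
Lem. 4 then gives
$$S_t\preceq\hat G_{t-1}-\hat G_t\preceq S_t+2\eta I.\tag{9}$$
Let $\mathbf 1_t\in\mathbb R^\ell$ be the indicator vector of $\{1,\dots,t\}$. We have
$$K(\omega)=\mathbf 1_\ell\mathbf 1_\ell^{\mathsf T}\otimes G_\ell+\sum_{t=2}^\ell\mathbf 1_{t-1}\mathbf 1_{t-1}^{\mathsf T}\otimes(\hat G_{t-1}-\hat G_t)\succeq0.\tag{10}$$

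**Parameters.** Apply Lem. 3 with $\varepsilon=1/(2\ell)$ and $\kappa=60rh$, and set
$$\gamma=\sigma\ell y_0/32\ge\sigma/(128\kappa^2).$$
Choose $h=\lceil c_1\log(r\ell)\rceil$, with an absolute constant $c_1$ large enough that $2\eta\ell^5\le\gamma$. The norm of a PSD block matrix is at most the sum of the norms of its diagonal blocks, so $\|K\|\le3\ell^2$. Consequently,
$$2\|K\|/\gamma=\mathcal O\big(\ell^2r^2\log^3(r\ell)\big).\tag{11}$$

**Effective dimension under $\mu_0$.** Let $K^\circ$ be the matrix (10) with each difference replaced by $S_t$. By (9), $K\preceq K^\circ+2\eta\ell^2I$. These matrices have size $\ell^3$, so $d(K)\le\operatorname{rank}K^\circ+1$. Moreover, $\operatorname{rank}S_t\le1+\#\{i:\omega_{t,i}\ne1\}$. Therefore
$$\mathbb E_0d\le1+\ell+\tfrac32(\ell-1)\le3\ell.$$

**Effective dimension under $\mu_1$.** At each step, with probability at least $1/2$, all of $y_1,\dots,y_\ell$ equal $y_0$. In that case $x_i\ge\sigma y_0(1-\ell y_0)\ge\sigma y_0/2$ for $i\ge1$. By Lem. 4, $S_t$ then has at least $3\ell/4$ eigenvalues of size at least $\sigma\ell y_0/8=4\gamma$.

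Let $\nabla$ be the block matrix with block columns $(e_t-e_{t+1})\otimes I$ for $t<\ell$, followed by $e_\ell\otimes I$. Then $\|\nabla\|\le2$, and (10) gives
$$\nabla^*K\nabla=\operatorname{Diag}\big(\hat G_1-\hat G_2,\ \dots,\ \hat G_{\ell-1}-\hat G_\ell,\ G_\ell\big).$$
Since $\lambda_i(K)\ge\lambda_i(\nabla^*K\nabla)/4$, and each eigenvalue of size at least $\gamma$ contributes at least $1/2$ to $d(K)$, inequality (9) yields
$$\mathbb E_1d\ge(\ell-1)\cdot\frac12\cdot\frac{3\ell}4\cdot\frac12=\frac{3\ell(\ell-1)}{16}.$$

Take $\ell=\lfloor c_2\sqrt\rho/(r\log^{3/2}\rho)\rfloor$, with an absolute constant $c_2$ small enough that (11) is at most $\rho$. Lem. 2 gives $\beta\ge(\ell-1)/16$. If $\ell<2$, the claim follows from $\beta\ge1$. ∎

*Proof of Corollary 1.* We check that both bounds survive finite precision.

For the lower bounds, the players round their entries to multiples of $n^{-4}$. In the column model they also add $n^{-2}$ to the diagonal, which keeps the matrix PSD. The kernel matrix changes by $\mathcal O_\rho(n^{-2})$ in norm. Its norm therefore stays below $\rho$, and $d_n$ changes by $o(1)$, whereas the gap supplied by (7) is proportional to $N$.

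For the upper bound, apply Thm. 2 with $\bar d=n$ and $\delta=1/3$, rounding the entries of each $u_t$ to multiples of $n^{-r-10}$. This is the same as running Alg. 1 exactly on labels perturbed by $\mathcal O_\rho(n^{-r-10})$. Since $\|E_t\|\le1$, equation (2) shows that the entries of $Y_t$ are $\mathcal O(n)$ and change by $\mathcal O_\rho(n^{-r-9})$. The estimate thus changes by $\mathcal O_{r,\rho}(n^{-10})$.

A nonzero $d_t$ is at least $n^{-8}/(1+\rho)$, and the estimate is exactly zero when $d_t=0$. Doubling the output therefore restores the guarantee for large $n$, up to an absolute constant. Since $\|R_t\|\le1$, the entries of $U_t$, $\Theta_t$ and $\frac z2Y_t$ can be stored exactly in $\mathcal O_{r,\rho}(\log n)$ bits each. The total memory is $\mathcal O_{r,\rho}(n^{2-2/r}\log^2n)$ bits, which is below $n^{2-1/r}$ for large $n$. ∎
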